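# Adaptive Polyhedral Approximation of Conic Constraints: Nearly Tight Round Bounds for the Semidefinite Cone in a Black-Box Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conic constraint can be linearized once, or the linearization can be rebuilt after each solve. We study how many rounds of rebuilding are necessary. In our model, a scheme accesses the linear part of a continuous problem only by appending an extended formulation to it and reading off primal and dual optimal solutions.

Our main result concerns one semidefinite constraint of order $n$ and accuracies $2^{-\sqrt n}\le\epsilon\le n^{-2}$. Every scheme needs $\Omega(\sqrt n\log(1/\epsilon)/\log n)$ rounds in the worst case over instances and choices among optimal solutions. This holds even if the scheme is randomized and solves polynomially many linear or second-order cone programs of polynomial size per round. Path following needs $O(\sqrt n\log(1/\epsilon))$ rounds with one linear program each, so the bound is tight up to a factor $\log n$.

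For $m$ second-order cones of total dimension $N$, we show that $r+O(1)$ linear programs with $O(N(\log(2m)+\frac1r\log\frac1\epsilon))$ additional inequalities each suffice.

**Keywords:** Robust Optimization – Extended Formulations – Adaptive Approximation – Semidefinite Optimization – Oracle Complexity

**Mathematics Subject Classification:** 90C22 – 90C05 – 90C60 – 90C51

## 1 Introduction

Ellipsoidal uncertainty leads to two kinds of robust counterpart. If the perturbation enters a linear constraint affinely, the counterpart is a second-order cone constraint. If it enters quadratically, as it does for uncertain convex quadratic constraints, the counterpart is a semidefinite constraint (Ben-Tal and Nemirovski [1998]). In both cases one would like to keep using a linear programming solver.

Bärmann et al. [2016] do this for the first kind, using the extended formulation of Ben-Tal and Nemirovski [2001]. They identify the size of this static formulation as the main obstacle and ask for an adaptive version that is accurate only where it matters. For the second kind, adaptivity is indispensable, because accurate static approximations of the semidefinite cone have superpolynomial size.

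This raises the question of how much adaptivity can achieve. A linear program of polynomial size can encode exponentially many cuts, so it is conceivable that a few well-chosen ones solve any semidefinite program. We show that this is false when the linear constraints are treated as a black box. Up to one logarithmic factor, the number of rounds must be $\sqrt n\log(1/\epsilon)$, the classical iteration bound of interior-point methods.

### Related work

Ben-Tal and Nemirovski [2001] approximate the second-order cone in dimension $d$ with $O(d\log(1/\epsilon))$ inequalities and show that this is optimal. Vielma et al. [2017] develop lifted relaxations that can be refined during the solution process.

Braun et al. [2015] prove that some small semidefinite programs have no small linear approximation. Fawzi [2021] proves a lower bound of $\exp(\Omega(\sqrt n))$ for approximating the trace-one positive semidefinite matrices within a constant factor. Song and Parrilo [2023] extend this to formulations with small semidefinite blocks. These results concern a single formulation that is fixed in advance.

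Adaptive linear and second-order cone approximations of semidefinite constraints are used by Ahmadi and Hall [2017], Bertsimas and Cory-Wright [2020] and Coey et al. [2020]. The spectral bundle method of Helmberg and Rendl [2000] uses small semidefinite blocks. Chua [2007] and Renegar and Sondjaja [2014] attain the interior-point iteration bound with a sequence of second-order cone relaxations.

Lower bounds for interior-point methods, such as that of Deza et al. [2008], concern methods that follow a central path. Oracle lower bounds are known for parallel local queries (Nemirovski [1994]), proximal queries (Woodworth and Srebro [2016]) and minimization over small balls (Carmon et al. [2020]). We know of no earlier bound that allows arbitrary small extended formulations as queries.

### Contribution

The main result is Theorem 4.1. It allows $q$ subproblems per round. Each may use $s$ inequalities, second-order cones or semidefinite blocks of order at most $k$. With $\ell=\ln(sqn^4)$, the number of rounds is
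$$\Omega\left(\min\left\{n,\ \frac{\sqrt{n/k}}{\ell}\,\ln\frac1\epsilon\right\}\right),$$
provided that $\epsilon\le n^{-2}$ and that $k\ell^6$ is at most a small constant times $n$.

The proof borrows two ideas. The use of hypercontractivity on slack functions is due to Fawzi [2021]. Chains of random directions, uncovered one per round, go back to Nemirovski [1994]. The new steps are a sign-reversal property of arbitrary small lifts (Proposition 4.4) and a chain of polytopes on which this property controls the exact primal and dual solutions of every query.

Section 2 defines the model. Section 3 adapts standard path following to it. This gives the nearly matching upper bound and a trade-off between rounds and size for ellipsoids, which answers the question of Bärmann et al. for continuous problems. Section 4 proves the lower bound.

## 2 Adaptive Approximation Schemes

### 2.1 Lifts

We write $\mathbb L^d=\{(r,x)\in\mathbb R\times\mathbb R^d\mid\|x\|\le r\}$. The symmetric and the positive semidefinite $n\times n$ matrices are denoted by $\mathbb S^n$ and $\mathbb S^n_+$. On matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product and $\|\cdot\|$ is the Frobenius norm.

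**Definition 2.1 (Lift).** *Let $k\ge2$. An $(s,k)$-lift of a convex set $Q$ is a representation*
$$Q=\pi\big(L\cap(K_1\times\dots\times K_s\times\mathbb R^p)\big),$$
*where $\pi$ is an affine map, $L$ is an affine subspace, and each $K_i$ is $\mathbb R_+$, a second-order cone of any dimension, or a semidefinite cone of order at most $k$. If all $K_i$ equal $\mathbb R_+$, it is a linear lift of size $s$. A lift of a function is a lift of its epigraph.*

Affine images and preimages preserve $s$, and Minkowski sums add the values of $s$. The convex hull of several polytopes has a linear lift whose size is at most the sum of their sizes plus their number (Balas [1998]).

**Theorem 2.2 (Ben-Tal and Nemirovski [2001]).** *For $0<\eta\le\frac12$, there is a polyhedral cone with a linear lift of size $O(d\log\frac1\eta)$ that contains $\mathbb L^d$ and is contained in $\{(r,x)\mid\|x\|\le(1+\eta)r\}$.*

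In particular, a Euclidean space of dimension $d$ with unit ball $\mathbb B$ contains a polytope $D$ with $\frac12\mathbb B\subseteq D\subseteq\mathbb B$ and a linear lift of size $O(d)$. We call $D$ a *coarse ball*.

### 2.2 The Model

Let $K$ be a proper cone with order $\preceq$, and let $e$ be an interior point of $K$. An *instance* is a nonempty polytope $X\subseteq\{Z\mid-e\preceq Z\preceq e\}$. It consists of the values that the argument of the conic constraint can take under the linear constraints, which may include a bound on the objective. We consider the problem of least violation,
$$\tau^*=\min\{\tau\mid Z\in X,\ Z+\tau e\in K\}.\tag{1}$$
An *$\epsilon$-solution* is a point $Z\in X$ with $Z+(\tau^*+\epsilon)e\in K$. For $K=\mathbb S^n_+$ we take $e=I$, so that (1) maximizes the smallest eigenvalue over $X$.

**Definition 2.3 (Query and answer).** *A query is a proper convex function $f$ that has a lift and is either polyhedral or finite everywhere. If $X$ meets $\operatorname{dom}f$, an answer is a pair $(Z,H)$ with*
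$$Z\in X,\qquad H\in\partial f(Z),\qquad\langle H,Z'-Z\rangle\ge0\quad(\forall Z'\in X).$$
*Otherwise, an answer is a linear inequality that is valid on $X$ and violated on all of $\operatorname{dom}f$.*

An answer is thus a primal-dual solution of $\min_Xf$ or a certificate of infeasibility. By the subdifferential sum rule, every minimizer of finite value is part of an answer. Polyhedral queries are exactly the bounded linear programs obtained by adding variables, constraints and an objective to the condition $Z\in X$.

**Definition 2.4 (Scheme).** *A scheme knows $K$, $e$ and $\epsilon$, but not $X$. In each round, it submits a batch of queries to a solver, which returns an answer to each. Finally, it outputs a point. It may use randomness and unlimited computation, and it has to succeed whichever answers the solver selects.*

**Remark 2.5.** Queries need not be inner or outer approximations of $K$, and they may be rebuilt from scratch in each round. The model therefore covers eigenvector cuts, changes of basis, trust regions, projections onto $X$ and bundle subproblems. It does not cover algorithms that inspect the description of $X$, or queries that couple several copies of $X$.

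## 3 Upper Bounds

### 3.1 Linear Programs of Linear Size

Let $F$ be a logarithmically homogeneous self-concordant barrier for $K$ with parameter $\nu\ge1$. Let $\|\cdot\|_U$ be the norm given by its Hessian at $U$. We use the following standard facts (Nesterov and Nemirovskii [1994], Nesterov [2004]). The barrier satisfies $F(\lambda U)=F(U)-\nu\ln\lambda$ and is nonincreasing along directions in $K$. For $d=\|W\|_U$,
$$d-\ln(1+d)\ \le\ F(U+W)-F(U)-\langle\nabla F(U),W\rangle\ \le\ d^2,\tag{2}$$
where the upper bound requires $d\le\frac12$.

The next scheme is a form of proximal path following (cf. Tran-Dinh et al. [2014]) with a coarse ball as trust region.

**Theorem 3.1.** *Let $K$ have dimension $N$ and a barrier as above, and let $0<\epsilon\le\frac12$. A deterministic scheme finds an $\epsilon$-solution with $O(\sqrt\nu\log(\nu/\epsilon))$ queries, each having a linear lift of size $O(N)$.*

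*Proof.* For $\beta>0$, let $\Phi_\beta(Z,\tau)=\beta\tau+F(Z+\tau e)$. Let $\psi(\beta)$ be its minimum over $X\times\mathbb R$, attained at $(Z_\beta,\tau_\beta)$, and put $U_\beta=Z_\beta+\tau_\beta e$. We call $\Phi_\beta-\psi(\beta)$ the *gap* of a point. The function
$$\chi(\beta):=\psi(\beta)-\nu\ln\beta=\min\{\sigma+F(W+\sigma e)\mid W\in\beta X,\ \sigma\in\mathbb R\}$$
is convex, since it is a partial minimum of a jointly convex problem.

*Start.* One query gives some $Z\in X$. For $\beta=1$ and $\tau=\nu+1$, we have $\Phi_1(Z,\tau)\le\nu+1+F(\nu e)$. On the other hand,
$$\psi(1)\ge\min_\tau\{\tau+F((\tau+1)e)\}=\nu-1+F(\nu e).$$
The gap is therefore at most 2.

*Centering.* At a point $(Z,\tau)$ with $U=Z+\tau e$, let $D_U$ be a coarse ball for $\|\cdot\|_U$. We minimize the linearization of $\Phi_\beta$ subject to $Z'\in X$ and $Z'+\tau'e\in U+\frac18D_U$, and we accept the result if it improves $\Phi_\beta$. This is one query of size $O(N)$.

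Suppose that the gap is at least 1, and let $d=\|U_\beta-U\|_U$. By (2), moving to $(Z_\beta,\tau_\beta)$ lowers the linearization by at least $1+d-\ln(1+d)\ge\max\{1,d/2\}$. The fraction $\min\{1,1/(16d)\}$ of this move is feasible. Hence the query lowers the linearization by at least $\frac1{32}$, and by (2) it lowers $\Phi_\beta$ by at least $\frac1{64}$. So 128 queries reduce a gap of at most 3 to at most 1.

*Update.* Let the gap be at most 1 and let $h=1/(2\sqrt\nu)$. Since $\Phi_\beta$ is affine in $\beta$ and $\chi$ is convex,
$$\Phi_{(1+h)\beta}(Z,\tau)\le2+2\psi(\beta)-\psi((1-h)\beta)\le2+\psi((1+h)\beta)-\nu\ln(1-h^2).$$
The gap for $(1+h)\beta$ is thus at most 3, and we center again.

*Termination.* For every $\tau'>\tau^*$, we have $\chi(\beta)\le\beta\tau'+O(1)$ as $\beta\to\infty$. Hence all slopes of $\chi$ are at most $\tau^*$. A point with gap at most 1 therefore satisfies
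$$\tfrac\beta2\tau=\Phi_\beta(Z,\tau)-\Phi_{\beta/2}(Z,\tau)\le1+\psi(\beta)-\psi(\beta/2)\le1+\nu\ln2+\tfrac\beta2\tau^*.$$
It gives an $\epsilon$-solution as soon as $\beta\ge4\nu/\epsilon$. □

For $\mathbb S^n_+$, this gives $O(\sqrt n\log(n/\epsilon))$ linear programs of size $O(n^2)$. For a single ellipsoid, it gives $O(\log(1/\epsilon))$ linear programs whose size does not depend on $\epsilon$.

### 3.2 Trading Rounds for Size under Ellipsoidal Uncertainty

For second-order cones, the factor $\sqrt\nu$ can be avoided. Each round recenters the static approximation by an automorphism of the cone.

**Theorem 3.2.** *Let $K$ be a product of $m$ second-order cones of total dimension $N$, let $0<\epsilon\le\frac12$, and let $r\ge1$ be an integer. A deterministic scheme finds an $\epsilon$-solution with $r+O(1)$ queries, each having a linear lift of size $O(N(\log(2m)+\frac1r\log\frac1\epsilon))$.*

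*Proof.* We use $F=-\sum_j\ln(r_j^2-\|x_j\|^2)$, so that $\nu=2m$. Let $\Gamma=(4\nu/\epsilon)^{1/r}$ and $\Lambda=16\Gamma\nu$. By the previous proof, it suffices to pass from gap at most 1 for $\beta$ to gap at most 1 for $\beta'=\Gamma\beta$ with one query of size $O(N\log\Lambda)$.

Given an interior point $U$, map each of its blocks to $(1,0)$ by an automorphism of the respective cone. If $U'$ is mapped to $(r_j,x_j)_j$, we call the numbers $r_j\pm\|x_j\|$ its *eigenvalues relative to $U$*. Their sum is $-\langle\nabla F(U),U'\rangle$. They lie in $[\lambda,\lambda']$ exactly if $\lambda U\preceq U'\preceq\lambda'U$.

Let $Z\in X$, and let $\lambda_i$ be the eigenvalues of $Z+\tau e$ relative to $U_\beta$. First-order optimality of $(Z_\beta,\tau_\beta)$ gives
$$\textstyle\sum_i\lambda_i\le\nu+\beta(\tau-\tau_\beta).\tag{3}$$
Inserting an optimal solution of (1) yields $\beta(\tau_\beta-\tau^*)\le\nu$, and likewise for $\beta'$. Applying (3) for $\beta$ and for $\beta'$ then yields $U_{\beta'}\preceq2\nu U_\beta$ and $U_\beta\preceq2\Gamma\nu U_{\beta'}$.

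For the current point $U$, inequality (3) and the bound on the gap give $\sum_i(\lambda_i-1-\ln\lambda_i)\le1$. Hence $\frac18U_\beta\preceq U\preceq4U_\beta$. It follows that the eigenvalues of $U_{\beta'}$ relative to $U$ lie in $[1/\Lambda,\Lambda]$.

Write $Z'+\tau'e$ as $(r_j,x_j)_j$ in the coordinates given by $U$. Take a complete binary tree with $m'$ leaves, where $m'\in[m,2m)$ is a power of two. Give each node $v$ a variable $y_v\in[1/\Lambda,\Lambda]$, and impose the following constraints.

- At the leaves $j\le m$, require $\|(x_j,y_j)\|\le r_j\le\Lambda$. At the other leaves, require $y_j=1$.
- At a node $v$ with children $v',v''$, require $\|(y_v,\frac12(y_{v'}-y_{v''}))\|\le\frac12(y_{v'}+y_{v''})$.

Minimize $\beta'\tau'+F(U)-2m'\ln y_{\rm root}$ subject to these constraints and $Z'\in X$. Inserting $(Z_{\beta'},\tau_{\beta'})$ shows that the optimal value is at most $\psi(\beta')$.

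Now relax all cones by Theorem 2.2 with $\eta=\Lambda^{-7}$. Replace $-2m'\ln y$ by the maximum of its tangents on a geometric grid of ratio $1+1/(4m')$, which causes an error of at most $\frac12$. The resulting linear program has size $O(N\log\Lambda)$ and value at most $\psi(\beta')$.

With $\delta=1-3\Lambda^{-3}$, its solutions satisfy $\delta y_j^2\le r_j^2-\|x_j\|^2$ and $\delta y_v^2\le y_{v'}y_{v''}$. Multiplying these inequalities level by level gives
$$\delta^{m'(1+\log_2m')}\,y_{\rm root}^{2m'}\le\prod_j(r_j^2-\|x_j\|^2).$$
The power of $\delta$ is at least $e^{-1/2}$. Hence an optimal solution has gap at most 1. □

## 4 A Lower Bound for the Semidefinite Cone

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $n,k\ge2$ and $s,q\ge1$, put $\ell=\ln(sqn^4)$, and assume that $k\ell^6\le cn$ and $0<\epsilon\le n^{-2}$. Consider a scheme for $\mathbb S^n_+$ that makes at most $q$ queries per round, each with an $(s,k)$-lift. Suppose that it finds an $\epsilon$-solution with probability at least $\frac12$ for every solver and every instance with a linear lift of size at most $Cn^3$. Then its worst-case number of rounds is at least*
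$$c\,\min\left\{n,\ \frac{\sqrt{n/k}}{\ell}\,\ln\frac1\epsilon\right\}.$$

We will construct a random sequence of positive semidefinite matrices in which each step adds a large positive rank-one term. The instance contains the last of these matrices. For each step, it also contains decoys with a large negative rank-one term. With high probability, a small query cannot prefer the positive step to the decoys, so each round uncovers only one step.

Throughout this section, $O(\cdot)$ hides absolute constants. Taking $c$ small forces $n$ and $\ell$ to be large. Sets with lifts are semialgebraic, so all selections below can be made measurable. Schemes are assumed to be measurable.

### 4.1 Gaussian Estimates

For a subspace $V\subseteq\mathbb R^n$ with orthogonal projector $\Pi$, let $\mathbb S(V)=\{W\in\mathbb S^n\mid W=\Pi W\Pi\}$. For $g\in V$, put
$$S(g)=gg^T-\Pi.$$

For a real random variable $\xi$, we use the norm $\|\xi\|_{\psi}=\inf\{x>0\mid\mathbb Ee^{|\xi|/x}\le2\}$. The inequalities of Markov and Jensen give
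$$\Pr\big[|\xi|>x\|\xi\|_\psi\big]\le2e^{-x},\qquad\mathbb E\big[|\xi|\,\big|\,\mathcal E\big]\le\|\xi\|_\psi\ln\frac2{\Pr[\mathcal E]}\tag{4}$$
for every $x>0$ and every event $\mathcal E$ of positive probability.

**Lemma 4.2.** *Let $H\in\mathbb S(V)$. Let $g$ be standard Gaussian in $V$, and let $u$ be uniform on the unit sphere of a $d$-dimensional subspace of $V$. Then $\langle H,S(g)\rangle$, $\|Hg\|$ and $\sqrt d\,u^THu$ have $\psi$-norm $O(\|H\|)$.*

*Proof.* Assume $\|H\|=1$. For the first variable, diagonalize $H$ and use $\mathbb Ee^{x(g_i^2-1)}\le e^{2x^2}$ for $|x|\le\frac14$. For the second, use $\|Hg\|\le1+\|Hg\|^2$, the triangle inequality and $\|g_i^2\|_\psi=O(1)$. For the third, diagonalize the compression of $H$ to the subspace. Its eigenvalues have absolute sum at most $\sqrt d$, and $\|u_i^2\|_\psi=O(1/d)$. □

Let $\sigma=\sqrt{1-\ell^{-2}}$ and $(\mathcal TF)(b)=\mathbb E_hF(b/\ell+\sigma h)$, where $h$ is standard Gaussian in $V$. Write $\|F\|_p=(\mathbb EF^p)^{1/p}$ with respect to the Gaussian measure, also for $p<1$. We need the following cases of hypercontractivity and its reverse.

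**Theorem 4.3 (Nelson [1973], Borell [1982]).** *For $\ell>1$ and bounded measurable $F\ge0$,*
$$\|\mathcal TF\|_{1+\ell}\le\|F\|_{1+1/\ell}\qquad\text{and}\qquad\|\mathcal TF\|_{1-\ell}\ge\|F\|_{1-1/\ell}.$$

### 4.2 Sign Reversal in Small Lifts

We fix
$$\kappa=\frac1{4e^{11}k},\qquad\gamma=\frac\kappa{\ell^2}.$$

**Proposition 4.4.** *Let $\ell$ exceed a suitable absolute constant, and let $Q\subseteq\mathbb S(V)$ have an $(s',k)$-lift with $s'\le e^\ell$. Let $a$ and $b$ be standard Gaussian in $V$. Suppose that, with probability at least $e^{-\ell}$, there is a $\theta\in[\frac12,1]$ with $\theta S(a)\in Q$. Then, with probability at least $1-e^{-2\ell}$, the set $Q$ contains a matrix*
$$-\gamma S(b)+\kappa(bv^T+vb^T)+E$$
*with $v\in V$, $\|v\|\le\frac12$, $E\in\mathbb S(V)$ and $\|E\|=O(\ell)$.*

*Proof.* Choose points $y(a)$ of the lift with $\pi(y(a))=\theta(a)S(a)$. Restrict them to a set $\mathcal A$ of measure at least $e^{-\ell}/2$ on which $y$ is bounded, and let $\bar y=\mathbb E[y(a)\mid\mathcal A]$. We will form a second average $y^b$, biased towards $b$, and move from $\bar y$ in the direction away from $y^b$.

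*Step 1: one scalar per cone.* For each cone $K_i$, there is a linear functional $\varphi_i$ with $\varphi_i(\bar y_i)\le k$ such that, for almost all $a\in\mathcal A$,
$$\varphi_i(y_i(a))\ge0\qquad\text{and}\qquad\varphi_i(y_i(a))\,\bar y_i-y_i(a)\in K_i.\tag{5}$$
For a half-line or a semidefinite cone, the range of $y_i(a)$ lies almost surely in that of $\bar y_i$. We take $\varphi_i(y)=\operatorname{tr}(\bar y_i^\dagger y)$, where $\dagger$ denotes the pseudoinverse.

For a second-order cone with $\bar y_i$ in its interior, an automorphism lets us assume $\bar y_i=(1,0)$, and we take $\varphi_i(r,x)=2r$. If $\bar y_i$ is on the boundary, then $y_i(a)$ is almost surely a nonnegative multiple of $\bar y_i$, and the claim is immediate. We remove the exceptional null set from $\mathcal A$.

*Step 2: the bias changes these scalars little.* Let $\mathcal A'$ be the set of $a\in\mathcal A$ with $\varphi_i(y_i(a))\le2s'k$ for all $i$. By Markov's inequality, its measure $\mu$ is at least half that of $\mathcal A$. In particular, $\mu\ge e^{-\ell}/4$. Put
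$$F_0=\frac{\mathbf 1_{\mathcal A'}}\mu,\qquad F_i=\frac{\varphi_i(y_i)\,\mathbf 1_{\mathcal A'}}{2k\mu}\quad(1\le i\le s').$$
For $i\ge1$, we have $\mathbb EF_i\le1$ and $0\le F_i\le e^{3\ell}$, so $\|F_i\|_{1+1/\ell}\le e^3$. Moreover, $\|F_0\|_{1-1/\ell}=\mu^{1/(\ell-1)}\ge e^{-2}$. Theorem 4.3 and Markov's inequality give
$$\Pr[\mathcal TF_i(b)>e^6]\le e^{-3(\ell+1)},\qquad\Pr[\mathcal TF_0(b)<e^{-5}]\le e^{-3(\ell-1)}.$$
With probability at least $1-e^{-2\ell}$, none of these events occurs. Fix such a $b$.

Let $g=b/\ell+\sigma h$, and let $\mathcal E$ be the event $g\in\mathcal A'$. Its probability over $h$ is $\mu\,\mathcal TF_0(b)\ge e^{-\ell-7}$. Put $y^b=\mathbb E[y(g)\mid\mathcal E]$. Then
$$\varphi_i(y_i^b)=2k\,\frac{\mathcal TF_i(b)}{\mathcal TF_0(b)}\le\frac1{2\kappa},$$
and averaging (5) shows that $\bar y_i-2\kappa y_i^b\in K_i$. Both $\bar y$ and $y^b$ belong to the lift. Consequently,
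$$(1+\lambda)\pi(\bar y)-\lambda\pi(y^b)\in Q\qquad(0\le\lambda\le2\kappa).\tag{6}$$

*Step 3: the projections.* We have $\pi(\bar y)=\mathbb E[\theta(a)S(a)\mid\mathcal A]$. Testing against unit matrices $H$ and using (4) and Lemma 4.2 gives $\|\pi(\bar y)\|=O(\ell)$. Next,
$$S(g)=\ell^{-2}S(b)+\tfrac\sigma\ell(bh^T+hb^T)+\sigma^2S(h).$$
Therefore
$$\pi(y^b)=\bar\theta\ell^{-2}S(b)+\tfrac\sigma\ell(bz^T+zb^T)+E',$$
where $\bar\theta=\mathbb E[\theta(g)\mid\mathcal E]\in[\frac12,1]$ and $z=\mathbb E[\theta(g)h\mid\mathcal E]$. As before, $\|E'\|=O(\ell)$.

Applying (4) to $\langle x,h\rangle^2$ for unit vectors $x$ gives $\|z\|=O(\sqrt\ell)$. Now take $\lambda=\kappa/\bar\theta$ in (6). This yields the claim with $v=-\sigma z/(\ell\bar\theta)$, whose norm is $O(\ell^{-1/2})\le\frac12$. □

### 4.3 The Hard Instances

Let $C_0$ be a sufficiently large absolute constant, chosen before $c$. Put
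$$\alpha=\frac{10}{\sqrt{\gamma n}},\qquad\rho=C_0\ell,\qquad w_t=(1-\alpha)^t,\qquad T=\left\lfloor\min\left\{\frac n4,\ \frac{\ln(1/\epsilon)}{10\alpha}\right\}\right\rfloor.$$
Then $\alpha=\Theta(\ell\sqrt{k/n})$. The assumption $k\ell^6\le cn$ ensures that
$$\frac{10}{\sqrt n}\le\alpha\le\frac1{100},\qquad\rho^2\alpha\le1,\qquad\sqrt n\ge8\ell^2.\tag{7}$$
In particular, $T$ has the order claimed in Theorem 4.1.

Start with $V_0=\mathbb R^n$. For $t=1,\dots,T$, draw independent standard Gaussian vectors $a_t,b_t\in V_{t-1}$. Let $u_t$ be the normalized component of $b_t$ orthogonal to $a_t$, and let $V_t=V_{t-1}\cap\{a_t,b_t\}^\perp$, with projector $\Pi_t$. The vectors $a_1,u_1,\dots,a_T,u_T$ are pairwise orthogonal, and $\dim V_t\ge n/2$. The matrices $S(a_t)$ and $S(b_t)$ are formed in $V_{t-1}$.

Fix coarse balls $D\subseteq\mathbb S^n$ and $D'\subseteq\mathbb R^n$, and let $D_t=D\cap\mathbb S(V_t)$. Define the positive step and the set of negative steps by
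$$A_t=S(a_t)-\tfrac{1-\alpha}\alpha u_tu_t^T,\qquad\mathcal B_t=\{-\gamma S(b_t)+\kappa(b_tv^T+vb_t^T)\mid v\in D'\cap V_{t-1}\}.$$
Let $M_0=I$ and $M_t=M_{t-1}+\alpha w_{t-1}A_t$. By induction,
$$M_t=w_t\Pi_t+\sum_{j\le t}\Big(\alpha w_{j-1}+\frac{w_j}{\|a_j\|^2}\Big)a_ja_j^T\ \succeq\ 0.\tag{8}$$

For $\theta\in[0,1]$, define the polytope
$$R_t(\theta)=M_{t-1}+\alpha w_{t-1}\Big(\theta A_t+(1-\theta)\mathcal B_t+\rho\big(\tfrac1\alpha-\tfrac\theta2\big)D_{t-1}\Big).$$
It satisfies $R_t(\theta)=(1-\theta)R_t(0)+\theta R_t(1)$. The decoys are the points with $\theta\le\frac12$. Finally, let $X_0=\emptyset$ and
$$X_t=\operatorname{conv}\bigcup_{j\le t}\big(R_j(0)\cup R_j(\tfrac12)\big),\qquad X_t^+=\operatorname{conv}\big(X_t\cup R_t(1)\big).$$
These polytopes have linear lifts of size $O(n^3)$. The hard instance is $\frac1nX_T^+$.

We call the random data *regular* if $\|a_t\|^2\le2n$, $\|b_t\|^2\le2n$ and $\langle u_t,b_t\rangle^2\ge n/4$ for all $t$. By the tail bounds for the $\chi^2$-distribution, this has probability $1-e^{-\Omega(n)}$.

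**Lemma 4.5.** *For regular data, $\frac1nX_T^+$ is an instance with $\tau^*\le0$, and no point of $\frac1nX_T$ is an $\epsilon$-solution of it.*

*Proof.* By (7) and (8), every point of $X_T^+$ has spectral norm at most
$$1+2\alpha n+\alpha(2n+2\sqrt{2n})+\rho\le n.$$
Since $M_T\in X_T^+$, we have $\tau^*\le0$.

Let $Y=\sum_{j=1}^Tw_{j-1}u_ju_j^T$, so that $Y\succeq0$ and $\operatorname{tr}Y\le1/\alpha$. Let $Z\in R_t(\theta)$ with $\theta\le\frac12$, and abbreviate $w=w_{t-1}$. Then
$$Z=M_{t-1}+\alpha w\big(\theta A_t+(1-\theta)B\big)+wE$$
with $B\in\mathcal B_t$, $E\in\mathbb S(V_{t-1})$ and $\|E\|\le\rho$. The matrix $\Pi_{t-1}Y\Pi_{t-1}$ has trace at most $w/\alpha$ and norm at most $w/\sqrt\alpha$. Since $Ya_j=0$ for all $j$, we get from (7) and (8) that
$$\langle Y,M_{t-1}\rangle\le\frac{w^2}\alpha,\qquad\langle Y,A_t\rangle\le0,\qquad\langle Y,E\rangle\le\frac{\rho w}{\sqrt\alpha}\le\frac w\alpha.$$

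The vector $b_t$ is orthogonal to all $u_j$ with $j\ne t$. With $x=\langle u_t,b_t\rangle\ge\sqrt n/2\ge4\ell^2$, it follows that
$$\langle Y,B\rangle\le w\Big(\frac\gamma\alpha-\gamma x^2+2\kappa x\Big)\le\gamma w\Big(\frac1\alpha-\frac n8\Big)\le-\frac{\gamma wn}{16}.$$
Since $\alpha^2\gamma n=100$, these bounds add up to
$$\langle Y,Z\rangle\le\frac{w^2}\alpha\Big(2-\frac{100}{32}\Big)\le-w_T^2\operatorname{tr}Y.$$
By linearity, this holds on all of $X_T$. Hence every point of $\frac1nX_T$ has an eigenvalue of at most $-w_T^2/n$. Finally, $w_T^2/n\ge e^{-4\alpha T}\sqrt\epsilon\ge\epsilon^{0.9}>\epsilon$. □

### 4.4 Each Round Uncovers One Step

For $H\in\mathbb S(V_{t-1})$, put
$$\xi_t(H)=\alpha^{-1}|u_t^THu_t|+|\langle H,S(b_t)\rangle|+2\|Hb_t\|.$$
For all $\theta\in[0,1]$ and $B\in\mathcal B_t$, we have
$$|\langle H,\ \theta A_t+(1-\theta)B-\theta S(a_t)\rangle|\le\xi_t(H).\tag{9}$$
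Condition on the first $t-1$ steps and on $a_t$. Then $u_t$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. For fixed $H$, Lemma 4.2 and (7) therefore give
$$\|\xi_t(H)\|_\psi=O(\|H\|).\tag{10}$$

The next lemma controls primal solutions.

**Lemma 4.6.** *Fix the first $t-1$ steps and a query $f$ with an $(s,k)$-lift. With probability at least $1-4e^{-\ell}$ over $(a_t,b_t)$, we have $\min_{X_t}f=\min_{X_t^+}f$.*

*Proof.* Let $\phi=\min_{X_t^+}f$, and let $\mathcal F$ be the event $\phi<\min_{X_t}f$. On $\mathcal F$, the value $\phi$ is finite. Suppose that $\Pr[\mathcal F]>4e^{-\ell}$, and let $\phi_0$ be a median of $\phi$ conditional on $\mathcal F$. Then both events
$$\mathcal F_\le=\mathcal F\cap\{\phi\le\phi_0\},\qquad\mathcal F_\ge=\mathcal F\cap\{\phi\ge\phi_0\}$$
have probability at least $2e^{-\ell}$.

*Step 1: a set with a small lift.* Let $G$ be the set of all $W\in\mathbb S(V_{t-1})$ such that
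$$M_{t-1}+\alpha w_{t-1}W=(1+\lambda)Z-\lambda Z'\tag{11}$$
for some $\lambda\ge0$, some $Z$ with $f(Z)\le\phi_0$ and some $Z'\in X_{t-1}$. For $t=1$, the right-hand side is just $Z$. Equation (11) says that $Z$ is a convex combination of $Z'$ and the left-hand side, with positive weight on the latter.

Multiply the constant terms in the lift of $\{f\le\phi_0\}$ by $1+\lambda$, and those in the lift of $X_{t-1}$ by $\lambda$. This gives a lift of $G$. It is exact also at $\lambda=0$, because $X_{t-1}$ is bounded. Hence the convex set
$$Q=G-\rho\big(\tfrac1\alpha-\tfrac18\big)D_{t-1}$$
has an $(s',k)$-lift with $s'=s+O(n^3)\le e^\ell$. It does not depend on $(a_t,b_t)$.

*Step 2: $Q$ contains positive steps.* On $\mathcal F_\le$, a minimizer over $X_t^+$ lies outside $X_t$. It is therefore a convex combination of a point of $X_{t-1}$ (absent if $t=1$) and, with positive weight, a point of some $R_t(\theta)$ with $\theta>\frac12$. By (9) and since $0\in D_{t-1}$,
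$$\theta S(a_t)+J\in G-\rho\big(\tfrac1\alpha-\tfrac14\big)D_{t-1},\tag{12}$$
where $J\in\mathbb S(V_{t-1})$ satisfies $|\langle H,J\rangle|\le\xi_t(H)$ for all $H\in\mathbb S(V_{t-1})$.

The vectors $a_t$ with $\Pr[\mathcal F_\le\mid a_t]\ge e^{-\ell}$ form a set of measure at least $e^{-\ell}$. For each of them, average (12) over $b_t$ conditional on $\mathcal F_\le$. The right-hand side is convex, so it contains the average $\bar\theta S(a_t)+\bar J$, where $\bar\theta\in[\frac12,1]$.

By (4) and (10), we have $\|\bar J\|=O(\ell)$, which is at most $\rho/16$ by the choice of $C_0$. Thus $\bar J\in\frac\rho8D_{t-1}$, and so $\bar\theta S(a_t)\in Q$.

*Step 3: sign reversal.* We apply Proposition 4.4. With probability at least $1-e^{-2\ell}$, there are $B\in\mathcal B_t$ and $E\in\mathbb S(V_{t-1})$ with $B+E\in Q$ and $\|E\|=O(\ell)\le\rho/16$. Then $B\in G-\frac\rho\alpha D_{t-1}$.

This means that (11) holds with a point of $R_t(0)$ on its left-hand side. The corresponding $Z$ lies in $X_t$, so $\min_{X_t}f\le\phi_0$. On $\mathcal F_\ge$, however, $\min_{X_t}f>\phi\ge\phi_0$. Hence $\Pr[\mathcal F_\ge]\le e^{-2\ell}$, a contradiction. □

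Dual solutions are controlled by the shrinking radii of the coarse balls.

**Lemma 4.7.** *Fix the first $t$ steps and an inequality $\langle H,Z\rangle\le h$ that is valid on $X_t^+$. With probability at least $1-2Te^{-\ell}$, it is valid on $X_T^+$.*

*Proof.* Let $t\le j<T$. Condition on the first $j$ steps, and suppose that the inequality is valid on $R_j(1)$. We show that, with probability at least $1-2e^{-\ell}$, it is valid on $R_{j+1}(\theta)$ for all $\theta\in[0,1]$. The lemma then follows by induction.

Let $H'=\Pi_jH\Pi_j$ and $\omega=\max_{E\in D_j}\langle H',E\rangle$. Then $\omega\ge\|H'\|/2$. Since $(1-\alpha)(1+\frac\alpha2)\le1-\frac\alpha2$,
$$R_j(1)=M_j+w_{j-1}\rho\big(1-\tfrac\alpha2\big)D_{j-1}\ \supseteq\ M_j+w_j\rho\big(1+\tfrac\alpha2\big)D_j.$$
Therefore $h\ge\langle H,M_j\rangle+w_j\rho\omega+\alpha w_j\rho\omega/2$.

By (9), every $Z\in R_{j+1}(\theta)$ satisfies
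$$\langle H,Z\rangle\le\langle H,M_j\rangle+w_j\rho\omega+\alpha w_j\Big(|\langle H',S(a_{j+1})\rangle|+\xi_{j+1}(H')\Big).$$
By (4), (10) and Lemma 4.2, the last bracket is $O(\ell\|H'\|)$ with probability at least $1-2e^{-\ell}$. By the choice of $C_0$, it is then at most $\rho\omega/2$. □

*Proof of Theorem 4.1.* Scaling by $n$ does not affect lifts, so we work with $X_T^+$. Consider a scheme with at most $T-1$ rounds, and fix its random bits.

We simulate the scheme as follows. In round $t$, each query receives an answer for the polytope $X_t^+$, with the primal point in $X_t$ whenever possible. The answer is selected using only the query and the first $t$ steps. If the answers become inconsistent, the scheme may continue arbitrarily.

In this simulation, the queries of round $t$ depend only on the first $t-1$ steps. The output $\hat Z$ depends only on the first $T-1$ steps. We add a query in round $T$ that equals 0 at $\hat Z$ and $+\infty$ elsewhere.

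Apply Lemma 4.6 to each query, and apply Lemma 4.7 to the valid inequality in each answer. All conclusions hold simultaneously, except with probability at most
$$qT(4+2T)e^{-\ell}\le n^{-2}.$$
When they hold, each returned point lies in $X_T^+$ and each returned inequality is valid on $X_T^+$. So all simulated answers are correct for $X_T^+$. Moreover, the last query shows that $\hat Z$ lies either in $X_T$ or outside $X_T^+$. For regular data, the output is then not an $\epsilon$-solution, by Lemma 4.5.

Let the solver return the simulated answer whenever it is correct for $X_T^+$, and any correct answer otherwise. Averaging over the random bits, the probability that the data are regular and the scheme succeeds is at most $n^{-2}$. The data are regular with probability at least $\frac12$. Hence there is a regular instance on which the scheme succeeds with probability at most $2n^{-2}<\frac12$. □

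Combining Theorems 3.1 and 4.1 gives the following.

**Corollary 4.8.** *Let $2^{-\sqrt n}\le\epsilon\le n^{-2}$. Consider schemes for $\mathbb S^n_+$ that make polynomially many linear or second-order cone queries of polynomial size per round. Every such scheme needs $\Omega(\sqrt n\log(1/\epsilon)/\log n)$ rounds, where the constant depends on the polynomials. A deterministic scheme with one linear query of size $O(n^2)$ per round needs only $O(\sqrt n\log(1/\epsilon))$ rounds.*

## 5 Conclusions and Future Work

In the black-box model, adaptivity has very different effects on the two robust counterparts of ellipsoidal uncertainty. For second-order cones, $r$ rounds divide the accuracy-dependent size of the static formulation by $r$. For a semidefinite constraint, in the range of Corollary 4.8, no choice of polynomial-size linear or second-order cone subproblems improves on path following by more than a logarithmic factor. This remains true with randomization and polynomial parallelism. Semidefinite blocks of order $k$, in the range of Theorem 4.1, can save at most a further factor of order $\sqrt k$.

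These are bounds on rounds of interaction with the linear constraints. They are not lower bounds on the running time of algorithms with full access to the data. The upper bounds need a convex $X$, so in a mixed-integer problem they apply to the node relaxations.

We do not know whether the factor $\ell$ in Theorem 4.1 or the term $\log(2m)$ in Theorem 3.2 can be removed. It is also open whether the lower bound extends to queries that couple several copies of $X$.

## References

A. A. Ahmadi and G. Hall. Sum of squares basis pursuit with linear and second order cone programming. *Contemporary Mathematics*, 685:27–53, 2017.

E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

A. Bärmann, A. Heidt, A. Martin, S. Pokutta, and C. Thurner. Polyhedral approximation of ellipsoidal uncertainty sets via extended formulations: a computational case study. *Computational Management Science*, 13:151–193, 2016.

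A. Ben-Tal and A. Nemirovski. Robust convex optimization. *Mathematics of Operations Research*, 23:769–805, 1998.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

D. Bertsimas and R. Cory-Wright. On polyhedral and second-order cone decompositions of semidefinite optimization problems. *Operations Research Letters*, 48:78–85, 2020.

C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180:225–234, 1982.

G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40:756–772, 2015.

Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In *Advances in Neural Information Processing Systems 33*, 2020.

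C. B. Chua. The primal-dual second-order cone approximations algorithm for symmetric cone programming. *Foundations of Computational Mathematics*, 7:271–302, 2007.

C. Coey, M. Lubin, and J. P. Vielma. Outer approximation with conic certificates for mixed-integer convex problems. *Mathematical Programming Computation*, 12:249–293, 2020.

A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113:1–14, 2008.

H. Fawzi. On polyhedral approximations of the positive semidefinite cone. *Mathematics of Operations Research*, 46:1479–1489, 2021.

C. Helmberg and F. Rendl. A spectral bundle method for semidefinite programming. *SIAM Journal on Optimization*, 10:673–696, 2000.

E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12:211–227, 1973.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10:451–463, 1994.

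Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

J. Renegar and M. Sondjaja. A polynomial-time affine-scaling method for semidefinite and hyperbolic programming. arXiv:1410.6734, 2014.

D. Song and P. A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. *Mathematical Programming*, 198:733–785, 2023.

Q. Tran-Dinh, A. Kyrillidis, and V. Cevher. An inexact proximal path-following algorithm for constrained convex minimization. *SIAM Journal on Optimization*, 24:1718–1745, 2014.

J. P. Vielma, I. Dunning, J. Huchette, and M. Lubin. Extended formulations in mixed integer conic quadratic programming. *Mathematical Programming Computation*, 9:369–418, 2017.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems 29*, 2016.
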